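# Sharp and Dimension-Free Limits of Rescaling in Lorentz Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization and changes of curvature both ask a hyperbolic network to multiply all distances by a common gain $t$. Hyperbolic space has no dilations, and we determine how closely one can be approximated. Consider all maps from a ball of radius $R\ge2$ in hyperbolic space of dimension $D_{\rm in}\ge 2$ to hyperbolic space of dimension $D_{\rm out}\ge D_{\rm in}$. We prove that the least worst-case additive error is $\chi R+O(\ln R)$, where $\chi$ is an explicit function of $t$ and $\theta=(D_{\rm in}-1)/(D_{\rm out}-1)$. All implied constants depend on $t$ alone. At equal widths, radial scaling with a corrected factor is optimal up to an additive constant. For $\theta\le t<1$ the linear term vanishes, and up to an additive constant the optimal error has order $\ln\min\{R,1/(t-\theta)\}$. The upper bound comes from a new folding layer. For $k/n<t<1$, it embeds the snowflake $(\mathbb R^k,|x-y|^t)$ in $\mathbb R^n$ with distortion polynomial in $1/(t-k/n)$, uniformly in both dimensions. We show that polynomial growth is necessary. Finally, for $t<1$, a ReLU Lorentz network with $N$ neurons can improve on radial scaling by at most $O(N)$.

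## 1. Introduction

Trees embed in hyperbolic space with low distortion (Sarkar, 2011), which has made it a standard setting for hierarchical representations (Nickel & Kiela, 2017). Computing with such representations requires hyperbolic versions of the usual network components. For the linear layer there are now several (Ganea et al., 2018; Chen et al., 2022; van der Klis et al., 2026).

The simpler operation $x\mapsto tx$ has no exact counterpart, because every dilation of hyperbolic space is an isometry (see Niemiec & Pikul, 2018). Hyperbolic BatchNorm (Lou et al., 2020; Bdeir et al., 2024) and layerwise curvature changes (Chami et al., 2019) substitute *radial scaling*, which rescales only the distances to one base point. Van der Klis et al. (2026) report that BatchNorm scaling destabilizes their Lorentz networks, and they keep only the centering step. They name native normalization and adaptive curvature as the next things to understand. Both lead to one geometric question: how accurately can any layer rescale hyperbolic distances?

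With infinitely many output dimensions, every gain $t<1$ is possible with bounded error (Monod & Py, 2014). In finite dimension, Bonk & Schramm (2000) relate such maps to bi-Lipschitz embeddings of the snowflake $(\mathbb R^k,|x-y|^t)$ in $\mathbb R^n$. Assouad (1983) showed that $k<tn$ is necessary, and sufficient when $k=1$. Products of his curves use $n=k(\lfloor1/t\rfloor+1)$. David & Toro (1999) reach $n=k+1$ when $t$ is close enough to $1$. Quantitative work studies the distortion when the target dimension is optimal up to a constant factor (Naor & Neiman, 2012; Naor & Ren, 2026). A network, however, has prescribed and large widths, and what matters is the size of the error at those widths.

We determine this size for fixed maps on a ball of radius $R$, with $2\le D_{\rm in}\le D_{\rm out}$ and constants depending only on $t$. Our contributions are:

1. **The optimal error:** It equals $\chi(t,\theta)R+O(\ln R)$ (Theorem 4.6), where $\theta=(D_{\rm in}-1)/(D_{\rm out}-1)$ and
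$$
\chi(t,\theta)=\begin{cases}2t(\theta-t)/(\theta+t), & t\le\theta,\\ 0, & \theta\le t\le 1,\\ t-1, & t\ge1.\end{cases}
$$
2. **The transition:** For $\theta\le t<1$ we prove upper and lower bounds of order $\ln\min\{R,1/(t-\theta)\}$, up to an additive constant.
3. **Dimension-free snowflakes:** For $k/n<t<1$, the least distortion of $(\mathbb R^k,|x-y|^t)$ in $\mathbb R^n$ lies, up to constants, between two fixed powers of $1/(t-k/n)$ (Theorem 4.4).
4. **The cost in neurons:** For $t<1$, ReLU Lorentz networks with $o(R)$ neurons cannot improve the leading term of radial scaling, at any output width (Proposition 3.4).

These are worst-case statements about geometry. We make no claim about training dynamics.

## 2. Preliminaries

Write $\mathbf x=(x_1,\bar{\mathbf x})\in\mathbb R^{D+1}$ and $\mathbf x\circ\mathbf y=-x_1y_1+\bar{\mathbf x}^\top\bar{\mathbf y}$. The Lorentz model is $\mathbb L^D=\{\mathbf x:\mathbf x\circ\mathbf x=-1,\ x_1>0\}$, with distance given by $\cosh d(\mathbf x,\mathbf y)=-\mathbf x\circ\mathbf y$. Its origin is $\mathbf o=(1,0,\dots,0)$, and the *hyperbolic norm* of a point is its distance to $\mathbf o$. We write $|\cdot|$ for the Euclidean norm and measure matrices in operator norm.

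Put $k=D_{\rm in}-1$ and $n=D_{\rm out}-1$, so that $1\le k\le n$ and $\theta=k/n$. Let $\mathbb B_R\subset\mathbb L^{k+1}$ be the closed ball of radius $R\ge2$ about $\mathbf o$. The letters $c,C$ denote positive constants that depend only on $t$ and may change between occurrences.

**Definition 2.1.** A *layer* is any map $F:\mathbb B_R\to\mathbb L^{n+1}$. Its *error* at gain $t>0$ is
$$
\operatorname{err}(F)=\sup_{\mathbf x,\mathbf y\in\mathbb B_R}\big|d(F\mathbf x,F\mathbf y)-t\,d(\mathbf x,\mathbf y)\big| .
$$
The *optimal error* is $\mathcal E=\inf_F\operatorname{err}(F)$.

This definition covers changes of curvature. Preserving distances from curvature $-\kappa$ to curvature $-\kappa'$ is the case $t=\sqrt{\kappa'/\kappa}$, once both spaces are normalized to curvature $-1$.

We use two distance formulas. Consider points with hyperbolic norms $r\le r'$ and unit directions $u,u'$. Call $\ell=\ln(2/|u-u'|)\in[0,\infty]$ their *branching depth*. The law of cosines $\cosh d=\cosh(r'-r)+\frac12\sinh r\sinh r'\,|u-u'|^2$ gives
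$$
d=(r'-r)+2(r-\ell)_++O(1). \tag{1}
$$
The half-space coordinates $h=1/(x_1-x_{D+1})$ and $z=h\,(x_2,\dots,x_D)$ identify $\mathbb L^D$ with $\mathbb R^{D-1}\times(0,\infty)$. In them $2\cosh d=(|z-z'|^2+h^2+h'^2)/(hh')$, so
$$
d=2\ln\max\{|z-z'|,h,h'\}-\ln(hh')+O(1). \tag{2}
$$
Both remainders are bounded by absolute constants.

Finally, a cap of Euclidean radius $\delta\le2$ in the unit sphere $\mathbb S^n$ has normalized measure between $(c\delta)^n$ and $(C\delta)^n$, again with absolute constants. Hence $(C/\delta)^n$ such caps cover $\mathbb S^n$.

## 3. Obstructions to Rescaling in the Lorentz Model

Radial scaling is the map $Z_\beta(\mathbf x)=\operatorname{Exp}_{\mathbf o}(\beta\operatorname{Log}_{\mathbf o}\mathbf x)$. It multiplies hyperbolic norms by $\beta$ and leaves branching depths unchanged. By (1), for $\beta<1$ it nearly merges points of norm $R$ whose branches separate below depth $\beta R$. The lower levels of a hierarchy are therefore lost.

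We first balance this loss against the other errors of $Z_\beta$. The parameter $\alpha$ allows for a second layer of gain $\alpha$ applied afterwards.

**Proposition 3.1.** *Let $t\le\alpha\le1$ and $\beta=2t/(\alpha+t)$, or let $\alpha=1\le t$ and $\beta=(1+t)/2$. Then for all $\mathbf x,\mathbf y\in\mathbb B_R$,*
$$
\big|\alpha\, d(Z_\beta\mathbf x,Z_\beta\mathbf y)-t\,d(\mathbf x,\mathbf y)\big|\le\chi(t,\alpha)R+C .
$$

*Proof.* See Appendix A.1.

Next we show that every layer meets similar obstructions. A contracting layer runs out of volume, much as trees do in Proposition 3.2 of van der Klis et al. (2026). An expanding layer fails because circles in the input are too short to surround the enlarged ball.

**Proposition 3.2.** *Every layer has $\operatorname{err}(F)\ge\chi(t,\theta)R-C$.*

*Proof.* See Appendix A.2.

When $t\ge\theta$ there is enough volume, but an accurate layer cannot use all of it. Its image must have holes at every scale. Concentration of measure shows that these holes cost a fixed amount per dimension.

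**Proposition 3.3.** *If $\theta\le t<1$, every layer has $\operatorname{err}(F)\ge c\ln\min\{R,1/(t-\theta)\}-C$, where $1/0=\infty$.*

*Proof.* See Appendix A.3.

Finally, we restrict to existing architectures. A *ReLU Lorentz network* is a composition of maps
$$
\bar{\mathbf y}=\phi(\mathbf W\mathbf x),\qquad y_1=\sqrt{1+|\bar{\mathbf y}|^2},
$$
where $\mathbf W$ is arbitrary and $\phi$ is ReLU or the identity. Its number of neurons is the sum of the dimensions of the vectors $\bar{\mathbf y}$. With these activations, the class contains both Lorentz linear layers compared by van der Klis et al. (2026). It also contains all isometries, such as centering at a stored mean.

**Proposition 3.4.** *If $t<1$, every ReLU Lorentz network with $N$ neurons has $\operatorname{err}(F)\ge\chi(t,1)R-CN$, regardless of its output width and weights.*

*Proof.* See Appendix A.4.

A network of fixed size thus gains nothing from extra width in the leading term. This suggests a layer that repeats one operation at every scale.

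## 4. Methodology

We construct a map $g:\mathbb R^k\to\mathbb R^n$ that raises distances to the power $\alpha$, and lift it to the Lorentz model by (2). As with Koch curves and the corrugations of Nash (1954) and Kuiper (1955), $g$ is built by folding. The logarithmic rate requires folds that waste almost no volume, and errors that accumulate neither over scales nor over dimensions.

### 4.1. Deriving the Folding Layer

Throughout, $0<\varepsilon\le\frac12$ and $\omega=(1-\varepsilon)/2$.

#### Step 1: Fold a Strip

We pack a thin strip into a wider one, shortening it by a factor $S$. The strip bends only slowly, and its width grows by only slightly more than $S$.

**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Let $M\ge C_0/\varepsilon$ be an integer and let $S\ge M^5$. There are a $(1+1/M)$-Lipschitz map $\psi:\mathbb R\times[-\omega,\omega]\to\mathbb R^2$ and a $(1/M)$-Lipschitz map $Q_0:\mathbb R\to SO(2)$ such that, for $p=(s,w)$ and $q=(s',w')$:*

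- **(P1)** *$|\psi_1(p)-s/S|\le S$ and $|\psi_2(p)|\le\omega S^{1+\varepsilon}-1$.*
- **(P2)** *$|\psi(p)-\psi(q)-Q_0(s')(p-q)|\le|p-q|(1+|p-q|)/M$.*
- **(P3)** *If $|s-s'|\ge2$, then $|\psi(p)-\psi(q)|\ge\varepsilon\max\{1,|s-s'|/(6S)\}$.*

*Proof.* See Appendix B.1.

#### Step 2: Fold a Slab

We now apply planar folds to pairs of coordinates, so that all $k$ long directions of a slab shrink by the same factor $\lambda$. Put $\Omega=\mathbb R^k\times[-\omega,\omega]^{n-k}$ and identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$.

**Lemma 4.2.** *Let $(1+\varepsilon)k/n\le\alpha<1$. There are numbers $L>1$ and $\sigma\in(0,1)$, a $2$-Lipschitz map $\Phi:\Omega\to\mathbb R^n$, and a map $Q:\Omega\to SO(n)$ with the following properties. Put $\rho=L^{-\alpha}$, $\lambda=L^{1-\alpha}$ and $\delta=\sigma/(1600n)$. Then $\rho\le\frac12$, $\lambda\ge2$, and $\lambda/\sigma\le(n/\varepsilon)^{C_1(n/k)^2}$ for an absolute constant $C_1$. Moreover, for $x\in\mathbb R^k$ and $p,q\in\Omega$:*

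- **(F1)** *$|\rho\Phi(x)-x/L|\le2\sqrt n$, and $\rho(\Phi(p)+v)\in\Omega$ whenever $|v|\le1$.*
- **(F2)** *$Q$ is $\delta$-Lipschitz, and $|\Phi(p)-\Phi(q)-Q(q)(p-q)|\le\delta|p-q|(1+|p-q|)$.*
- **(F3)** *If $|p-q|\ge1$, then $|\Phi(p)-\Phi(q)|\ge\sigma(1+|p-q|/\lambda)$.*

*Proof.* See Appendix B.2.

#### Step 3: Repeat at Every Scale

Composing $\rho\Phi$ with itself would multiply its small distortions. We instead attach the finer scales through the exact rotation $Q$, by solving
$$
P(x/L)=\rho\big[\Phi(x)+Q(x)(P(x)-x)\big],\qquad x\in\mathbb R^k. \tag{3}
$$
The errors from different scales then form a geometric series.

**Proposition 4.3.** *Let $(1+\varepsilon)k/n\le\alpha<1$. There is a map $g:\mathbb R^k\to\mathbb R^n$ with*
$$
K^{-1}|x-y|^\alpha\le|g(x)-g(y)|\le K|x-y|^\alpha\qquad(x,y\in\mathbb R^k), \tag{4}
$$
*where $K\le(n/\varepsilon)^{C_2(n/k)^2}$ and $C_2$ is absolute.*

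*Proof.* See Appendix B.3.

#### Step 4: Remove the Dependence on Dimension

In high dimension we apply Proposition 4.3 to small blocks of coordinates. Coordinatewise snowflake maps are a standard way to treat $\ell_p$ norms (see Albiac & Baudier, 2012). To recover the Euclidean norm, we first map the input into a Kashin subspace, which costs only a small fraction of the dimensions.

**Theorem 4.4.** *Let $0<t\le\alpha<1$ and $\Delta=\alpha-k/n>0$. There is a map $g:\mathbb R^k\to\mathbb R^n$ satisfying (4) with $K\le(2/\Delta)^{C}$. Conversely, for $\alpha=t$, every map satisfying (4) has $K\ge c\,\Delta^{-c}$. The constants depend only on $t$.*

*Proof.* See Appendix B.4.

### 4.2. The Optimal Error

Given $g$, define the *folding layer* in half-space coordinates by
$$
F_\alpha(z,h)=(g(z),h^\alpha).
$$
This extension of a boundary map is that of Bonk & Schramm (2000).

**Proposition 4.5.** *If $g$ satisfies (4) with $0<\alpha<1$, then $F_\alpha$ has error at most $2\ln K+O(1)$ at gain $\alpha$ on all of $\mathbb L^{k+1}$.*

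*Proof.* The layer raises the maximum in (2) to the power $\alpha$, up to a factor $K$. It raises $hh'$ to the power $\alpha$ exactly. ∎

Combining this layer with radial scaling gives our main result.

**Theorem 4.6.** *Fix $t>0$. The following hold for all $2\le D_{\rm in}\le D_{\rm out}$ and $R\ge2$, with constants depending only on $t$.*

**(a)** *$\chi(t,\theta)R-C\le\mathcal E\le\chi(t,\theta)R+C\ln R$.*

**(b)** *If $D_{\rm in}=D_{\rm out}$ or $t\ge1$, radial scaling has error at most $\chi(t,\theta)R+C$. The factor is $\beta=2t/(1+t)$ for $t\le1$ and $\beta=(1+t)/2$ for $t\ge1$.*

**(c)** *If $\theta\le t<1$ and $\Lambda=\ln\min\{R,1/(t-\theta)\}$, then $c\Lambda-C\le\mathcal E\le C\Lambda+C$.*

*Proof.* The lower bounds are Propositions 3.2 and 3.3. Let $F_1$ be the isometric inclusion $\mathbb L^{k+1}\subset\mathbb L^{n+1}$. Proposition 3.1 with $\alpha=1$, applied to $F_1\circ Z_\beta$, gives (b). It remains to prove the upper bounds for $t<1$.

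If $t-\theta\ge1/R$, use $F_t$. By Theorem 4.4 and Proposition 4.5, its error is at most $C\ln(2/(t-\theta))$.

Otherwise put $\alpha=\min\{1,\theta+1/R\}>t$ and $\beta=2t/(\alpha+t)$. The layer $F_\alpha$ has error at most $C\ln R$ at gain $\alpha$. By Proposition 3.1, the layer $F_\alpha\circ Z_\beta$ has error at most $\chi(t,\alpha)R+C\ln R$ at gain $t$. Since $\chi$ is $1$-Lipschitz in its second argument, $\chi(t,\alpha)R\le\chi(t,\theta)R+1$. The two cases together give (a) and (c). ∎

### 4.3. Consequences for Normalization

Part (b) settles the width-preserving case. No replacement for the radial scaling in hyperbolic BatchNorm can lower its worst-case error by more than a constant, provided the factor is chosen as stated. For $t\ne1$ that error is linear in $R$. Extra width does not help expansion, but it can remove the linear error of contraction.

The folding layer is explicit once the Kashin subspace is chosen. For fixed widths and $\alpha$, the two limits that define $g$ in Appendix B.3 converge geometrically. An input of hyperbolic norm $r$ has $|z|\le e^r$ and $h\ge e^{-r}$. Hence $O(1+r)$ evaluations of $\Phi$ and $Q$ compute its image to within distance $1$, with an implied constant that may depend on the widths and $\alpha$.

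## 5. An Example

The table specializes Theorem 4.6 to halving all distances, with $D_{\rm in}=D$. Orders are stated up to additive constants.

| Output width | Optimal error at $t=1/2$ |
|---|---|
| $D$ | $R/3+O(1)$ |
| $(3D-1)/2$, with $D$ odd | $R/7+O(\ln R)$ |
| $2D-1$ | order $\ln R$ |
| $2D$ | order $\ln\min\{R,D\}$ |
| at least $2.01D$ | $O(1)$ |

The first row is attained by $Z_{2/3}$. By (1), the obvious choice $Z_{1/2}$ has error $R/2+O(1)$.

## 6. Conclusion

For layers that do not reduce the width, we determined the optimal worst-case error of hyperbolic rescaling: its exact linear term, and its logarithmic order when $\theta\le t<1$. The bounds are uniform in both widths. The constants in the folding layer are large, and we have not tested it in training. Practical versions of it, and the optimal error when $D_{\rm out}<D_{\rm in}$, are left open.

## A. Proofs for Section 3

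In the lower bounds we write $A=\operatorname{err}(F)$ and assume that it is finite.

### A.1. Proof of Proposition 3.1

Take points with norms $r\le r'$ and branching depth $\ell$. By (1), the quantity to be bounded equals, up to $C$,
$$
(\alpha\beta-t)(r'-r)+2\big[\alpha(\beta r-\ell)_+-t(r-\ell)_+\big].
$$
The bracket is piecewise linear in $\ell\ge0$ and vanishes for $\ell\ge\max\{\beta,1\}r$. Its modulus is therefore largest at $\ell=0$ or at $\ell=\min\{\beta,1\}r$. The first value is $(\alpha\beta-t)r$. The second is $-t(1-\beta)r$ when $t\le\alpha$, and $(\beta-1)r$ when $\alpha=1\le t$.

For the stated $\beta$, each of these coefficients has modulus $\chi(t,\alpha)/2$. The modulus of the total is thus at most $\chi(t,\alpha)(r+r')/2\le\chi(t,\alpha)R$. ∎

### A.2. Proof of Proposition 3.2

There is nothing to prove when $\theta\le t\le1$.

**The case $t<\theta$.** The image has diameter $E\le2tR+A$. Choose image points $\mathbf y,\mathbf y'$ at distance at least $E-1$, and let $\mathbf m$ be their midpoint. Then $\mathbf y+\mathbf y'=2\cosh(d(\mathbf y,\mathbf y')/2)\,\mathbf m$. Taking the Lorentz product with any image point $\mathbf z$ gives
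$$
\cosh d(\mathbf z,\mathbf m)\le\cosh E\big/\cosh(d(\mathbf y,\mathbf y')/2).
$$
After an isometry, the image therefore lies in the ball about $\mathbf o$ of radius
$$
\varphi=tR+A/2+C. \tag{5}
$$

For each integer $1\le j\le\lceil\varphi\rceil$, cover the directions in the shell $j-1\le r\le j$ by $(Ce^j)^n$ caps of radius $e^{-j}$. By (1), this covers the ball by at most $(Ce^\varphi)^n$ sets of bounded diameter.

The preimages of these sets cover the input sphere of radius $R$. By the cap estimate on $\mathbb S^k$, one preimage contains two points whose directions are at distance at least $c(Ce^\varphi)^{-1/\theta}$. Since $\theta>t$, their branching depth is at most $\varphi/\theta+C$. Their images are at bounded distance, so (1) gives
$$
A\ge2t(R-\varphi/\theta)-C.
$$
Substituting (5) yields $(1+t/\theta)A\ge2t(1-t/\theta)R-C$, which is the claim.

**The case $t>1$.** Place $N=3\lceil e^R\rceil$ equally spaced points on a circle of radius $R$ about $\mathbf o$. By (1), consecutive images are at distance at most $A+C$. Split the circle into three equal closed arcs with endpoints among these points. Their images are three chains, whose endpoints span a geodesic triangle.

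We claim that every point $\mathbf m$ on a side of this triangle is within $A/2+R+C$ of the corresponding chain. We may assume that $\mathbf m=\mathbf o$ and that it is not a point of the chain. The ends of the chain then have opposite directions. So two consecutive points have directions at distance at least $2/N$, and branching depth at most $\ln N$. By (1), their norms sum to at most $A+2\ln N+C$. This proves the claim.

A hyperbolic triangle has inradius at most $\frac12\ln3$, so some point is within bounded distance of all three sides. We obtain three input points, one on each arc, whose images are pairwise within $A+2R+C$. Two of them subtend an angle of at least $\pi/3$, and so are at distance at least $2R-C$. Hence $2tR-A\le A+2R+C$. ∎

### A.3. Proof of Proposition 3.3

Here $n\ge2$ and $k/t\le n$.

**Passing to directions.** After an isometry, $F(\mathbf o)=\mathbf o$. For $u\in\mathbb S^k$, consider the input of norm $R$ and direction $u$. Its image has norm within $A$ of $tR$. Let $f(u)\in\mathbb S^n$ be the direction of that image, chosen arbitrarily if the image is $\mathbf o$. With $\eta=e^{-R}$, applying (1) in both spaces gives
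$$
K^{-1}(\eta+|u-v|)^t\le\eta^t+|f(u)-f(v)|\le K(\eta+|u-v|)^t,\qquad K=e^{C(1+A)}. \tag{6}
$$

Cover $\mathbb S^n$ by $C^n$ caps of radius $1/2$. The preimage $W$ of one cap has outer measure at least $C^{-n}$. Orthogonal projection of that cap along its axis changes distances by at most a factor $2$. After enlarging $K$, we may thus assume that (6) holds for a map $f:W\to\mathbb R^n$ whose image $X$ lies in the unit ball.

Let $X_s$ be the closed $s$-neighbourhood of $X$. Let $V(s)$ be its volume divided by that of the unit ball.

**A lower bound on volume.** For $s=\eta^t$, take a maximal $2s$-separated subset of $X$, of size $J_0$. By (6), $W$ is covered by $J_0$ caps of radius $(3Ks)^{1/t}$. Hence $J_0\ge(CK)^{-n}s^{-k/t}$, and
$$
V(\eta^t)\ge J_0s^n\ge(CK)^{-n}e^{-(t-\theta)nR}. \tag{7}
$$

**Every circle meets a hole.** Let $s\ge\eta^t$ and $N=(CK^2)^{1/(1-t)}$, with $C$ large. We claim that every circle of radius between $Ns/2$ and $Ns$ has a point at distance at least $3s$ from $X$.

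Suppose not. Traverse half of the circle in at most $4N$ steps of length at most $s$, and choose a point $f(u_i)$ within $3s$ of each stop. Consecutive choices are within $7s$, so (6) gives $\eta+|u_i-u_{i+1}|\le(8Ks)^{1/t}$. Summing these bounds and applying (6) to the two ends gives
$$
(N-6)s\le8K^2(4N)^ts.
$$
This contradicts the choice of $N$.

**Holes cost volume in every dimension.** Fix a ball of radius $Ns$, and let $\mu$ be its normalized volume. Let $Y$ be the set of its points within distance $s$ of $X$, and $Z$ the set of its points at distance at least $2s$ from $X$.

By the claim, each concentric circle of radius at least $Ns/2$ in the ball has an arc of length $2s$ in $Z$. The outer half of the radii carries at least $3/4$ of the volume. Averaging over these circles gives $\mu(Z)\ge3/(4\pi N)\ge1/(5N)$.

We now use the concentration argument of Arias-de-Reyna et al. (1998). The sets $Y$ and $Z$ are at distance at least $s$. By the parallelogram law, $(Y+Z)/2$ lies in the concentric ball of radius $Ns\sqrt{1-1/(4N^2)}$. The Brunn–Minkowski inequality gives $\mu(Y)\mu(Z)\le e^{-n/(4N^2)}$. Hence
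$$
\mu(Y)\le\min\Big\{1-\frac1{5N},\ 5Ne^{-n/(4N^2)}\Big\}\le e^{-cn/N^4}.
$$
For the last step, use the first bound if $n\le8N^2\ln(5N)$ and the second otherwise.

Integrate this estimate over the centre of the ball. Only centres in $X_{(N+1)s}$ contribute, so
$$
V(s)\le e^{-cn/N^4}\,V((N+1)s).
$$

**Conclusion.** Iterate $J=\lfloor tR/\ln(N+1)\rfloor$ times from $s=\eta^t$, and use $V(1)\le2^n$. Comparing with (7) and dividing the logarithms by $n$ gives
$$
cJ/N^4\le(t-\theta)R+\ln(CK).
$$
Since $K,N\le e^{C(1+A)}$, it follows that $R\le e^{C(1+A)}\big(1+(t-\theta)R\big)$. Taking logarithms proves the proposition. ∎

### A.4. Proof of Proposition 3.4

The argument for (5) applies to every layer. Appending an isometry at most doubles $N$, so we may assume that the image lies in the ball of radius $\varphi$ about $\mathbf o$. Restrict the network to a circle of radius $R$ about $\mathbf o$, and let $f$ be one spatial output coordinate.

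Each level set of $f$ is the projection of a set defined by quadratic equations in $O(N)$ real variables. Indeed, $y=\operatorname{ReLU}(z)$ holds exactly when $y=a^2$, $y-z=b^2$ and $ab=0$ for some $a,b$. A time coordinate is specified by $y_1^2=1+|\bar{\mathbf y}|^2$ and $y_1=a^2$, with a further variable $a$.

A set defined by quadratic equations in $\nu$ variables has at most $2\cdot3^{\nu-1}$ connected components (Milnor, 1964). All but countably many level sets of $f$ contain no arc, and so have at most $e^{CN}$ points. The total variation of $f$ is the integral of the number of points in its level sets. Since $|f|\le e^\varphi$, this is at most $2e^{\varphi+CN}$.

Hyperbolic length is at most the Euclidean length of the spatial part, and there are at most $N$ output coordinates. The image curve therefore has length at most $e^{\varphi+CN}$.

Cut the circle into $\lceil e^{\varphi+CN}\rceil$ equal arcs. One has an image of length at most $1$. By (1), its endpoints are at distance at least $2(R-\varphi)-CN$. Thus $A\ge2t(R-\varphi)-CN$, and (5) gives $(1+t)A\ge2t(1-t)R-CN$. ∎

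## B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

**The curve.** We use vertical segments at spacing $1$, joined by wide turns at staggered heights. Let $H\ge M^4$ be real, and put
$$
G=2M^2,\qquad W=G-1+4M,\qquad H_j=H-4Mj\quad(0\le j<G).
$$
For $C_0$ large, all $H_j\ge H/2$. One period of the curve starts at $(0,-H_{G-1})$ and has $G$ pieces. Piece $j$ is a vertical segment ending at $(j,(-1)^jH_j)$, followed by a turn.

- For even $j$, use coordinates relative to $(j,H_j)$. The turn rises from $(0,0)$ to $(0,2M)$ and follows an upper semicircle to $(2M+1,2M)$. It then follows two quarter circles of radius $M$, first to $(M+1,M)$ heading left, then to $(1,0)$ heading down.
- For odd $j<G-1$, reflect this description in the horizontal axis.
- For $j=G-1$, the turn is the lower semicircle of radius $2M$ ending at $(W,-H_{G-1})$.

Repeat with horizontal period $W$. This gives a unit-speed $C^1$ curve $\gamma:\mathbb R\to\mathbb R^2$ with curvature at most $1/M$, where $\gamma(0)$ is the starting point above.

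Each piece has length $2H+O(M^3)$. The length of a period divided by $W$ is therefore $2H(1+O(1/M))$. This ratio is continuous in $H$, so we can choose $H$ to make it equal $S$. Then
$$
|\gamma_1(s)-s/S|\le W,\qquad|\gamma_2(s)|\le H+4M,
$$
and each piece has length at most $2S$.

**Distant pieces.** Number all pieces consecutively. We claim that pieces $i<j$ are at distance at least $j-i-1$.

Within the first period, piece $j$ has abscissae at least $j$ and heights of modulus at most $H_j+4M$. Segment $i$ has abscissa $i$, and turn $i$ has heights of modulus at least $H_i$. This gives gaps of $j-i$ and $4M(j-i-1)$ respectively.

If the pieces lie in different periods, their segments are at horizontal distance at least $j-i+4M-1$. Each piece extends only to the right of its segment, by at most $4M$. The claim follows.

**Nearby pieces.** We next show that
$$
|\gamma(s)-\gamma(s')|\ge1\quad\text{whenever }|s-s'|\ge2. \tag{8}
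$$
By the claim, we may assume that both points lie in pieces $i$ and $i+1$. Turn $i+1$ is at distance at least $1$ from piece $i$: it lies at least $1$ to the right of segment $i$, and across the horizontal axis from turn $i$. So it suffices to consider one turn together with its two adjacent segments.

Such a hairpin consists of a vertical segment, a semicircle, and an arc on which both coordinates are monotone. On each of these three parts, a chord is at least half as long as its arc. The first and third parts are at horizontal distance at least $1$.

The line through the diameter of the semicircle separates it from the other two parts. Two points on opposite sides of this line, at distance less than $1$, are both within $1$ of it. There the hairpin consists of two nearly vertical arcs more than $1$ apart, and on each a chord is again at least half its arc. This proves (8).

If $|s-s'|\ge2$ and the points lie in pieces $i\le j$, the claim and (8) give
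$$
|s-s'|\le2S(j-i+1)\le2S\big(|\gamma(s)-\gamma(s')|+2\big)\le6S|\gamma(s)-\gamma(s')|. \tag{9}
$$

**The strip.** Let $\nu$ be the positively oriented unit normal. Put $Q_0(s)=(\gamma'(s),\nu(s))$ and $\psi(s,w)=\gamma(s)+w\nu(s)$. The Lipschitz bounds follow from the curvature bound. The vector in (P2) equals
$$
\gamma(s)-\gamma(s')-(s-s')\gamma'(s')+w(\nu(s)-\nu(s')),
$$
and has norm at most $(|s-s'|^2+|s-s'|)/(2M)$.

If $|s-s'|\ge2$, then (8) gives
$$
|\psi(p)-\psi(q)|\ge|\gamma(s)-\gamma(s')|-(1-\varepsilon)\ge\varepsilon|\gamma(s)-\gamma(s')|.
$$
So (P3) follows from (8) and (9).

The first part of (P1) holds because $W+1\le S$. For the second, $|\psi_2|+1\le(1+O(1/M))S/2\le(1+\varepsilon)S/2$ when $C_0$ is large. This is at most $\omega S^{1+\varepsilon}$, since $(1-\varepsilon)S^\varepsilon\ge e^{-2\varepsilon}e^{3\varepsilon}\ge1+\varepsilon$. ∎

### B.2. Proof of Lemma 4.2

Put $m=n-k$ and $b=8\max\{1,m/k\}$. Write points of $\mathbb R^n$ as $(x_1,\dots,x_k,w_1,\dots,w_m)$.

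**A schedule.** There is a nonnegative $k\times m$ matrix $T$ with row sums $b$, column sums $bk/m$, and every nonzero entry at least $1$.

To construct it, we may assume $k\ge m$ by transposing. Cut $[0,8k]$ into $k$ equal intervals, and also into $m$ equal intervals. Start with the matrix of overlap lengths. Every row and every column has an entry that is at least $4$. Entries in $(0,1)$ occur at most once per row and at most twice per column.

For each such entry $(i,l)$, choose entries $(i,l')$ and $(i',l)$ that were initially at least $4$. Subtract $1$ from both, and add $1$ to $(i,l)$ and $(i',l')$. All sums are preserved, and no entry is decreased more than three times. This gives $T$.

**The map.** Set
$$
\sigma=\frac{(\varepsilon/7)^{b+1}}{\sqrt n},\qquad M=\Big\lceil\frac{(C_0+6400)\,n^3}{\sigma}\Big\rceil,\qquad\lambda=M^{5b}.
$$
Since $b\le8n/k$, the stated bound on $\lambda/\sigma$ holds.

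For each nonzero $T_{il}$, take the fold of Lemma 4.1 with $S=M^{5T_{il}}$. It acts on $(x_i,w_l)$ as $a\,\psi(\cdot/a)$ and fixes the other coordinates. Its *scale* $a$ is defined as follows. Order the folds of each column arbitrarily. The first has scale $a_0\ge1$. A fold of scale $a$ and stretch $S$ is followed in its column by one of scale $aS^{1+\varepsilon}$. Every column ends at the same value
$$
1/\rho=a_0\lambda^{(1+\varepsilon)k/m}\ge2.
$$

Let $\Phi$ apply all folds in order of nondecreasing scale. By (P1), each fold receives an input with $|w_l|\le a\omega$, so $\Phi$ is defined on $\Omega$.

Put $L=\lambda/\rho$. At $a_0=1$ we have
$$
\frac{\ln(1/\rho)}{\ln L}=\frac{(1+\varepsilon)k}{n+\varepsilon k}\le\alpha,
$$
and this ratio tends to $1$ as $a_0\to\infty$. Choose $a_0$ so that it equals $\alpha$. Then $\rho=L^{-\alpha}$ and $\lambda=L^{1-\alpha}$.

**Property (F1).** By (P1), each final $w_l$ has modulus at most $\omega/\rho-1$. This gives the second assertion. Each fold in row $i$ divides $x_i$ by $S\ge2$ and adds an error of at most $aS\le1/\rho$. The final coordinate is thus within $2/\rho$ of $x_i/\lambda$, which gives the first assertion.

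**Property (F2).** There are at most $n^2$ folds, so every partial composition is $2$-Lipschitz. Let $Q(p)$ be the product of the planar rotations met along the trajectory of $p$. It is $(2n^2/M)$-Lipschitz.

Passing to a scale $a\ge1$ preserves (P2). With $\xi=|p-q|$, each fold thus contributes a remainder of at most $2\xi(1+2\xi)/M$, and later rotations preserve its norm. The total is at most $(4n^2/M)\,\xi(1+\xi)$, and $4n^2/M\le\delta$.

**Property (F3).** Follow the difference between the trajectories of $p$ and $q$, and let $E=|\Phi(p)-\Phi(q)|$. Call a fold of scale $a$ *active* if the difference in $x_i$ at its input is at least $2a$.

At an inactive fold the two planar inputs are within $3a$. By (P2), the fold multiplies the norm of the difference by at least $1-4/M$. Any sequence of inactive folds therefore multiplies it by at least $1/2$. If no fold is active, then $E\ge|p-q|/2$ and (F3) follows.

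Otherwise, let $a^*$ be the scale of the last active fold. From its output onwards the difference has norm at most $2E$. By (P3),
$$
1\le a^*\le2E/\varepsilon. \tag{10}
$$

At every stage, the difference in each $w_l$ is at most $2E/\varepsilon$. After the last active fold this is clear. Before it, the coordinate either stays unchanged through that fold, or is next changed by a fold of scale $a\le a^*$. In the latter case the difference is at most $2a\omega\le a^*$.

By (P3) for active folds and (P2) for inactive ones, the input difference in $x_i$ is at most $6S/\varepsilon$ times the norm of the output difference in $(x_i,w_l)$. Let $u$ be the modulus of the current difference in $x_i$, plus $2E/\varepsilon$. Going backwards through a fold in row $i$ multiplies $u$ by at most $7S/\varepsilon$. The row has at most $b$ folds, their stretches have product $\lambda$, and the final value of $u$ is at most $3E/\varepsilon$. Hence
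$$
|p-q|\le\sqrt n\,\lambda\,(7/\varepsilon)^b\,3E/\varepsilon.
$$
This says $\sigma|p-q|/\lambda\le3E/7$. Also $\sigma\le\varepsilon/7\le2E/7$ by (10). Adding the two bounds proves (F3). ∎

### B.3. Proof of Proposition 4.3

Take the data of Lemma 4.2 and put $B=4\sqrt n$, so that $\delta B^2=\sigma/100$.

**Solving (3).** On functions $U:\mathbb R^k\to\Omega$ with $\sup|U|\le B$, define
$$
(\mathcal TU)(x/L)=\rho[\Phi(x)+Q(x)U(x)]-x/L.
$$
By (F1), $|\mathcal TU|\le2\sqrt n+B/2=B$. By (F2),
$$
|\Phi(x)+Q(x)U(x)-\Phi(x+U(x))|\le2\delta B^2=\sigma/50. \tag{11}
$$
So (F1) shows that $\mathcal TU$ takes values in $\Omega$. Thus $\mathcal T$ is a $\rho$-contraction of a complete space in the supremum norm. If $U$ is its fixed point, then $P(x)=x+U(x)$ solves (3) and takes values in $\Omega$.

**Large distances.** Let $\xi=|x-y|\ge4B$. Then $|P(x)-P(y)|\ge\xi/2\ge1$. By (3), (11) and (F3),
$$
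|P(x/L)-P(y/L)|\ge\rho\Big(\sigma+\frac{\sigma\xi}{2\lambda}-\frac{\sigma}{25}\Big)\ge\frac{\sigma\xi}{2L}.
$$
By (3), the same distance is at most $\rho(2\xi+2B)\le3\lambda\xi/L$. Renaming the points, we obtain
$$
\frac\sigma2|x-y|\le|P(x)-P(y)|\le3\lambda|x-y|\qquad\text{if }|x-y|\ge4B/L. \tag{12}
$$

**Small distances.** Let $0<\xi=|x-y|\le4B$. By (3),
$$
P(x/L)-P(y/L)=\rho\big[Q(y)(P(x)-P(y))+v\big], \tag{13}
$$
where
$$
v=\Phi(x)-\Phi(y)-Q(y)(x-y)+(Q(x)-Q(y))U(x).
$$
By (F2), $|v|\le\delta\xi(1+5B)\le\sigma\xi/8$.

Choose $J\ge0$ with $4B/L<L^J\xi\le4B$, and put $a_j=\rho^j|P(L^jx)-P(L^jy)|$. Since $Q$ is orthogonal, (13) gives $|a_{j-1}-a_j|\le\sigma\lambda^j\xi/8$ for $1\le j\le J$. These errors sum to at most $\sigma\lambda^J\xi/4$. Applying (12) to $a_J$ therefore yields
$$
\frac\sigma4\lambda^J\xi\le a_0\le4\lambda^{J+1}\xi.
$$
Now $\lambda^J\xi=\xi^\alpha(L^J\xi)^{1-\alpha}$, and the last factor lies between $1/\lambda$ and $4B$. So $P$ satisfies (4) for $|x-y|\le4B$, with $K=16B\lambda/\sigma$. This $K$ has the required size.

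**All distances.** Put
$$
g_j(x)=(\rho Q(0))^{-j}\big(P(L^{-j}x)-P(0)\big).
$$
By (13) with $y=0$, we have $|g_{j+1}(x)-g_j(x)|\le\lambda^{-j}|x|$ once $|x|\le4BL^j$. Hence $g_j$ converges pointwise to a map $g$. Since $\rho=L^{-\alpha}$, the map $g_j$ satisfies (4) whenever $|x-y|\le4BL^j$. So $g$ satisfies (4) everywhere. ∎

### B.4. Proof of Theorem 4.4

**Upper bound.** If $n>3k/\alpha$, use only $\lceil2k/\alpha\rceil$ output coordinates. The new gap is at least $t/2$, so the resulting bound depends only on $t$. We may thus assume $n\le3k/\alpha$.

Put $\varepsilon=\Delta/4$. If $n\le2/\varepsilon^2$, Proposition 4.3 already gives the claim. Otherwise set
$$
n_0=\lceil1/\varepsilon\rceil,\qquad k_0=\lfloor(\alpha-\varepsilon)n_0\rfloor,\qquad J=\lfloor n/n_0\rfloor,\qquad N=Jk_0.
$$
Then $k_0/n_0\ge\alpha-2\varepsilon\ge t/2$ and $(1+\varepsilon)k_0/n_0\le\alpha$. Proposition 4.3 gives a map $g_0:\mathbb R^{k_0}\to\mathbb R^{n_0}$ satisfying (4) with a constant $K_0\le\varepsilon^{-C}$. Since $n_0\le\varepsilon n$,
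$$
n\ge N\ge(1-\varepsilon)(\alpha-2\varepsilon)n\ge k+\varepsilon n.
$$

We use the theorem of Kashin (1977) in the form due to Garnaev & Gluskin (1984). For $1\le j<N$, there is a subspace of $\mathbb R^N$ of codimension $j$ on which
$$
\|z\|_2\le C\sqrt{\ln(eN/j)/j}\;\|z\|_1,
$$
with $C$ absolute. Taking $j=N-k\ge\varepsilon N$ gives a linear map $T:\mathbb R^k\to\mathbb R^N$ with
$$
\|Tx\|_2^2=N|x|^2,\qquad\|Tx\|_1\ge c\varepsilon N|x|.
$$
By the Paley–Zygmund inequality, at least $c\varepsilon^2N$ coordinates of $Tx$ have modulus at least $c\varepsilon|x|$. Together with Jensen's inequality, this gives
$$
c\varepsilon^4|x|^{2\alpha}\le\frac1N\sum_{i=1}^N|(Tx)_i|^{2\alpha}\le|x|^{2\alpha}. \tag{14}
$$

Split $Tx$ into $J$ blocks $T_1x,\dots,T_Jx$ of length $k_0$, and define
$$
g(x)=N^{-1/2}\big(g_0(T_1x),\dots,g_0(T_Jx)\big)\in\mathbb R^{Jn_0}\subset\mathbb R^n.
$$
Then $|g(x)-g(y)|^2$ is within a factor $K_0^2$ of $N^{-1}\sum_j|T_j(x-y)|^{2\alpha}$. For $z\in\mathbb R^{k_0}$,
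$$
k_0^{-1}\sum_i|z_i|^{2\alpha}\le|z|^{2\alpha}\le\sum_i|z_i|^{2\alpha}.
$$
Since $k_0\le2/\varepsilon$, (14) now gives (4) with $K\le\varepsilon^{-C}$, as required.

**Lower bound.** If $g$ satisfies (4) with $\alpha=t$, Proposition 4.5 gives a layer with error at most $2\ln K+C$ on every ball. Letting $R\to\infty$ in Proposition 3.3 yields $2\ln K\ge c\ln(1/\Delta)-C$. ∎
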